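\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 (continued)}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cD}{\mathcal{D}}

\title{Efficient Estimation for Staggered Rollouts\\ with Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a randomized rollout can be before efficient adjustment
for all pre-treatment outcomes becomes impossible. Roth and Sant'Anna
attain the oracle variance when the number of periods $T$ is fixed and
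every cohort is large. We give a closed-form, exactly unbiased estimator
with a finite-sample oracle inequality for any $T$ and any cohort sizes.
In a balanced rollout of $N$ units with bounded outcomes, the oracle
variance is uniformly attainable if and only if $T=o(\sqrt N)$. If
unit-level effects are H\"older continuous in the adoption date, it is
attainable if and only if $T=o(N)$, although the oracle may then use far
more than $N$ comparisons. We find the minimax rate of the excess risk in
both cases and provide $t$-based confidence intervals.
\end{abstract}

\section{Introduction}

Many programs are rolled out gradually, in random order, while outcomes
are recorded at high frequency. The evaluator sees a long pre-treatment
history for most units and would like to use all of it. Roth and Sant'Anna
(2023, henceforth RS) showed how to do so in short panels. They consider
estimators $\hat\theta_0-\hat X'\beta$, where $\hat\theta_0$ is an
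unadjusted estimator and $\hat X$ collects pre-treatment comparisons
between cohorts. Their main result is that a plug-in choice of $\beta$
performs asymptotically as well as the best, or ``oracle'', choice. It
holds the number of periods $T$ fixed and requires each cohort to contain
a non-vanishing share of the $N$ units.

Long rollouts fit this approximation poorly. The best $\hat X$ contains
every available comparison, and its dimension is of order $T^2$. The
application in RS has 72 periods, cohorts as small as three, and 1{,}975
comparisons for 5{,}537 units. In their simulations with this $\hat X$,
nominal 95\% intervals cover between 1\% and 4\% of the time. RS recommend
keeping $\dim(\hat X)$ small relative to $\sqrt N$ and leave diverging
dimension as an open problem (their Remark 5). With the full $\hat X$,
this recommendation amounts to $T=o(N^{1/4})$.

This paper determines how large $T$ can be. Suppose that outcomes are
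bounded, that an equally sized cohort starts treatment in each period, and
that the target is an event-study or simple average effect. Let $V^*$ be
the variance of the oracle that uses every comparison. Let
$\mathcal P_\alpha$ be the populations whose unit-level effects are
H\"older continuous of order $\alpha\in[0,1]$ in the adoption date, where
$\alpha=0$ means no restriction. We show that
\begin{equation}\label{eq:main}
\inf_{\hat\theta}\ \sup_{\mathcal P_\alpha}\
N\Big(\E[(\hat\theta-\theta)^2]-V^*\Big)\ \asymp\
\min\Big\{\frac{T^2}{N},\ \Big(\frac TN\Big)^{2\alpha/(2\alpha+1)}\Big\}.
\end{equation}
The infimum is over all estimators, and the rate is achieved by an exactly
unbiased one. The threshold is therefore $T=o(\sqrt N)$ for unrestricted
effects and $T=o(N)$ for every $\alpha>0$. In terms of $\dim(\hat X)$,
these thresholds are $o(N)$ and $o(N^2)$. Neither requires stationarity,
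sparsity or a factor structure for the untreated outcomes.

For intuition, view the rollout as a sequence of experiments, each of
which draws one cohort from the units that are still waiting. The oracle
solves one prediction problem per experiment, using up to $T$ lagged
outcomes. If effects are unrestricted, only the $N/T$ members of a cohort
reveal how its treated outcome relates to those lags, which gives the
ratio $T/(N/T)$. But a treated outcome is the sum of an untreated outcome
and an effect. The first part can be learned from the units that are still
untreated. If effects change gradually with the adoption date, the second
part can be learned from the next several cohorts. This borrowing affects
only the variance: the estimator is unbiased whether or not the smoothness
condition holds.

We first prove an oracle inequality with universal constants, which covers
all of the estimands in RS and all cohort sizes, including cohorts of one
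unit. It needs no condition on ranks or leverages. We then derive
\eqref{eq:main}, and finally establish asymptotic normality and construct
confidence intervals under an additional leverage condition.

\paragraph{Related Literature.}
The closest results concern two-arm experiments with many covariates.
Following Lin (2013), Lei and Ding (2021) and Chiang, Matsushita and Otsu
(2023) allowed about $N^{2/3}$ and $N^{3/4}$ covariates. Chang, Middleton
and Aronow (2024) and Lu, Yang and Wang (2023) reached $o(N)$, the former
with an exactly unbiased estimator. Zhao, Wang, Liu and Zhang (2024)
relate such estimators to deleting the diagonal of the hat matrix, and
Abadie, Ghadiri, Jadbabaie and JafariNodeh (2025) give exact variances for
leave-one-out ridge adjustment. We borrow diagonal deletion from this
literature and claim no novelty for the threshold with two cohorts. In a
long rollout, however, the number of arms diverges and the covariates are
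missing for units that are already treated. The hat matrices are then
random, and each depends on all earlier assignments. To control them we
use a version of the leverage shrinkage of Forster and Warmuth (2002). Our
decomposition by cohorts is a finite-population counterpart of the one
used for monotone missing data by Robins, Rotnitzky and Zhao (1995).

For staggered designs, Chen and Li (2025) study design-based regression
adjustment with a fixed number of periods. Borusyak, Jaravel and Spiess
(2024), Chen, Sant'Anna and Xie (2025) and Chaudhuri (2026) study
efficiency in difference-in-differences models, where the benchmark
differs from $V^*$. We know of no earlier result that attains the RS
oracle with a diverging number of periods, or that shows when this is
impossible.

\section{Model and Theoretical Results}

\subsection{Model}

We use the model of RS. There are $N$ units, $T$ periods and $K\ge2$
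adoption dates $g_1<\dots<g_K$ in $\{1,\dots,T,\infty\}$. The potential
outcomes $Y_i(g)\in\mathbb R^T$ and the cohort sizes $n_k\ge1$ are fixed.
Unit $i$ belongs to cohort $L_i\in\{1,\dots,K\}$, and we observe $L_i$ and
$Y_i(g_{L_i})$.

\begin{asm}[Random timing]\label{a1}
$(L_1,\dots,L_N)$ is uniform over the assignments with cohort sizes
$n_1,\dots,n_K$.
\end{asm}

\begin{asm}[No anticipation]\label{a2}
$Y_{it}(g)=Y_{it}(g')$ whenever $t<\min(g,g')$.
\end{asm}

For $t<g_K$ we write $Y^0_{it}=Y_{it}(g_K)$ for the untreated outcome.

\begin{example}[Balanced rollout]
The adoption dates are $2,\dots,T,\infty$, so that $K=T$, and every cohort
has $N/T$ units.
\end{example}

\paragraph{Notation.}
$\E$ and $\Var$ refer to the assignment. $\E_f$ and $\Var_f$ are the mean
and variance over units, the latter with divisor $N-1$. The \emph{risk
set} at stage $k$ is $R_k=\{i:L_i\ge k\}$, and its size is
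$r_k=\sum_{l\ge k}n_l$. For $k<K$ let
\[
p_k=\frac{n_k}{r_k},\qquad \nu_k=p_k(1-p_k),\qquad w_k=r_k\nu_k,\qquad
\xi_k(l)=1[l=k]-p_k1[l\ge k].
\]
The vector $\xi_k$ has entries $\xi_{ki}=\xi_k(L_i)$, which vanish outside
$R_k$ and sum to zero. Sums over stages run over $k<K$. The letters $c,C$
denote positive universal constants that may change from line to line.

\subsection{Target Parameters}

We consider any $\theta=\E_f[\theta_i]$ with
$\theta_i=\sum_lA_lY_i(g_l)$ for known row vectors $A_l$. This includes
every weighted sum of average treatment effects. With
$U_l(i)=A_lY_i(g_l)/n_l$, the unadjusted estimator is
$\hat\theta_0=\sum_iU_{L_i}(i)$.

\subsection{The Oracle, One Cohort at a Time}

For each stage, let $x_k(i)\in\mathbb R^{d_k}$ be a vector of
\emph{features}, consisting of a constant and any known functions of unit
$i$'s fixed covariates and untreated outcomes before $g_k$. The \emph{full
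history} is $x_k(i)=(1,(Y^0_{it})_{t<g_k})$. Define
\[
Q_k(i)=U_k(i)-\frac1{r_{k+1}}\sum_{l>k}n_lU_l(i),
\]
and let $e_k$ be the residual from regressing $Q_k$ on $x_k$ in the whole
population.

\begin{lem}\label{lem:oracle}
Under Assumptions \ref{a1} and \ref{a2},
$\hat\theta_0-\theta=\sum_k\xi_k'Q_k$. Among the estimators
$\hat\theta_0-\sum_k\sum_i\xi_{ki}x_k(i)'\beta_k$ with fixed $\beta_k$,
the variance is minimized by
\[
\hat\theta^*=\theta+\sum_k\xi_k'e_k,\qquad\text{with variance}\qquad
V^*=\sum_kw_k\Var_f[e_k].
\]
With the full history, this class is the class
$\hat\theta_0-\hat X'\beta$ in which $\hat X$ contains all pre-treatment
comparisons. For any $M$-dimensional $\hat X$ of the form allowed by RS,
there are features with $d_k\le M+1$ whose class contains every
$\hat\theta_0-\hat X'\beta$.
\end{lem}

With the full history, $V^*$ is thus the smallest oracle variance over all
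choices of $\hat X$.

\subsection{A Feasible Estimator}

\subsubsection{Definition of the estimator}

The oracle is infeasible because $Q_k(i)$ involves several potential
outcomes, and because $x_k(i)$ is in general observed only on $R_k$. To
deal with the first problem, the researcher chooses a \emph{proxy}
$q_k=\sum_{l\ge k}q_{kl}$ for $Q_k$, where each component $q_{kl}(i)$ is a
known linear function of $Y_i(g_l)$. The associated pseudo-outcome is
\[
\varphi_k(l,i)=\frac{r_k}{n_l}\,q_{kl}(i),\qquad l\ge k .
\]
Then $\varphi_k(L_i,i)$ is observed for $i\in R_k$, and its mean given
$i\in R_k$ is $q_k(i)$. The \emph{basic proxy} is $q_k=Q_k$, with the
components displayed in the definition of $Q_k$.

To deal with the second problem, let $P_k$ be the $r_k\times r_k$
orthogonal projection onto the span of the features within $R_k$. Let
$H_k$ be its diagonal part, with entries $h_{kj}$, and set
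\[
\Omega_k=(I-H_k)(P_k-H_k).
\]
The second factor removes each unit from its own prediction, and the first
shrinks the predictions for units with high leverage. The estimator is
\begin{equation}\label{eq:est}
\tilde\theta=\hat\theta_0-\sum_k\sum_{j\in R_k}z_{kj}\,\varphi_k(L_j,j),
\qquad
z_{kj}=\sum_{i\in R_k}\Omega_{k,ij}
\Big(\xi_{ki}+\frac{\xi_{kj}}{r_k-1}\Big).
\end{equation}
The term $\xi_{kj}/(r_k-1)$ offsets the dependence created by fixed cohort
sizes.

\subsubsection{Finite-sample properties of the estimator}

Let $\sigma_k(i)^2=Q_k(i)^2+\sum_{l\ge k}(n_l/r_k)\varphi_k(l,i)^2$, and
let $\Lambda_k$ be the sum of the $\min(d_k,r_k)$ largest values of
$\sigma_k(i)^2$ in the population.\footnote{Lu, Yang and Wang (2023) use a
similar sum of largest squares in two-arm experiments.} Define
\[
\Gamma=\sum_kw_k\Var_f[Q_k-q_k],\qquad \Lambda=\sum_k\nu_k\Lambda_k .
\]
Here $\Gamma$ is the cost of aiming at the proxy instead of $Q_k$, and
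$\Lambda$ is the cost of estimating the regressions.

\begin{prop}[Oracle inequality]\label{prop:oracle}
Under Assumptions \ref{a1} and \ref{a2}, for any features and proxies,
$\E[\tilde\theta]=\theta$ and
\[
\Var[\tilde\theta]+c\,\E[(\tilde\theta-\hat\theta^*)^2]
\ \le\ V^*+C(\Gamma+\Lambda).
\]
\end{prop}

The coefficient on $V^*$ is one. When $\Gamma+\Lambda$ is negligible, the
second term on the left shows that $\tilde\theta$ can differ appreciably
from the oracle only by having a smaller variance.

\subsection{How Long Can the Rollout Be?}

We now specialize to
\[
\theta=\sum_{k\le K_0}\sum_ta_{tk}\,\E_f[Y_{it}(g_k)-Y^0_{it}],
\]
where $K_0<K$, and $a_{tk}=0$ unless $k\le K_0$ and $g_k\le t<g_K$. Let
$m_t=\sum_{l:g_l>t}n_l$ be the number of units untreated at $t$. We let
$\hat\theta_0$ use these units as the comparison group in period $t$.

\begin{asm}\label{a3}
All potential outcomes lie in $[-1,1]$, and for some $B\ge1$,
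\[
\text{(i)}\ \ \sum_t|a_{tk}|\le\frac{Bn_k}N\ \text{ for all }k,\qquad
\text{(ii)}\ \sum_{t:m_t\le x}\sum_k|a_{tk}|\le\frac{Bx}N\ \text{ for all }x>0 .
\]
\end{asm}

Part (i) limits the weight on small cohorts, and part (ii) limits the
weight on periods with few comparison units. No never-treated group is
required. Unit $i$'s effect from adoption at $g_k$ is summarized by
\[
\tau_k(i)=\frac N{n_k}\sum_ta_{tk}\big(Y_{it}(g_k)-Y^0_{it}\big).
\]
Let $\mathcal P_0$ contain all populations with outcomes in $[-1,1]$ and
no anticipation. For $\alpha\in(0,1]$, let $\mathcal P_\alpha$ contain
those that also satisfy
\begin{equation}\label{eq:holder}
\Var_f[\tau_k-\tau_l]^{1/2}\le B\Big(\frac{r_k-r_l}N\Big)^{\alpha}
\qquad\text{for all }k<l\le K_0 .
\end{equation}

\begin{excont}
The simple average effect and the event-study effects at lags up to $T/4$
satisfy (i) and (ii) with a universal $B$. Suppose that
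$Y_{it}(g)-Y^0_{it}=u_i(t-g)+v_{tg}$ for $t\ge g$, where the $u_i$ are
arbitrary uniformly bounded dynamic profiles. Then \eqref{eq:holder} holds
with $\alpha=1$ for a suitable constant $B$. The condition therefore
allows effects to differ across units, and to be related to their
histories, in any way.
\end{excont}

\subsubsection{Pooling across cohorts}

Let $y_l(i)=(N/n_l)\sum_ta_{tl}Y_{it}(g_l)$ and $a_{t\cdot}=\sum_ka_{tk}$.
Then $U_l=y_l/N-\sum_{t<g_l}a_{t\cdot}Y^0_t/m_t$, and so
\begin{equation}\label{eq:QW}
NQ_k=y_k-W_k,\qquad
W_k=\frac1{r_{k+1}}\Big(\sum_{l>k}n_ly_l-N\sum_{t\ge g_k}a_{t\cdot}Y^0_t\Big).
\end{equation}
To split such expressions into components, we always read $Y^0_{it}$ as
$\sum_{l:g_l>t}(n_l/m_t)Y_{it}(g_l)$. The \emph{unpooled proxy} is
$q_k=Q_k$, written as in \eqref{eq:QW}.

For the \emph{pooled proxy}, let $d=\max_kd_k$, fix a bandwidth
$\eta\in(0,1]$, and define
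\[
I_k=\{l:k\le l\le K_0,\ r_k-r_l<\eta N\},\qquad
n(I_k)=\sum_{l\in I_k}n_l,\qquad r'_k=\sum_{l=k}^{K_0}n_l .
\]
With $y^0_l=(N/n_l)\sum_{t:m_t>d}a_{tl}Y^0_t$, set
\begin{equation}\label{eq:pooled}
Nq_k=1[r'_k>d]\Big(y^0_k+\sum_{l\in I_k}\frac{n_l}{n(I_k)}(y_l-y^0_l)\Big)
-1[r_k>d]\,W_k .
\end{equation}
This replaces the effect for cohort $k$ by an average over nearby cohorts.
The untreated outcomes are not smoothed over time. The cutoffs at $d$
discard regressions that have too few observations.

\begin{prop}\label{prop:upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $d\le N$. There is a
constant $C_B$, depending only on $B$, such that:
\begin{enumerate}
\item[(i)] The unpooled proxy has $N(\Gamma+\Lambda)\le C_B\sum_kd_k/N$.
\item[(ii)] On $\mathcal P_\alpha$ with $\alpha\in(0,1]$, the pooled proxy has
\[
N(\Gamma+\Lambda)\le
C_B\Big(\eta^{2\alpha}+\frac d{\eta N}+\frac dN\log^2\frac{eN}d\Big).
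\]
For $\eta=(d/N)^{1/(2\alpha+1)}$ this gives
$N(\Gamma+\Lambda)\le C_B(d/N)^{2\alpha/(2\alpha+1)}$.
\end{enumerate}
\end{prop}

The bound in (ii) does not depend on the number or the sizes of the
cohorts. If $d=o(N)$, the single choice $\eta=\sqrt{d/N}$ gives
$\Var[\tilde\theta]\le V^*+o(1/N)$ for every $\alpha>0$.

\subsubsection{The minimax rate}

Our main result is that no estimator, biased or not, improves on these
rates.

\begin{prop}[Minimax excess risk]\label{prop:minimax}
Consider the balanced rollout with $16\le T\le N$ under Assumption
\ref{a1}, and let $V^*$ use the full history. Suppose the weights satisfy
Assumption \ref{a3} and $\sum_t|a_{tk}|\ge1/(BT)$ for $T/3<k\le2T/3$. Then
\eqref{eq:main} holds for every $\alpha\in[0,1]$, with constants depending
only on $B$, and the rate is achieved by an estimator of the form
\eqref{eq:est}. In particular, the left side of \eqref{eq:main} tends to
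zero if and only if $T=o(\sqrt N)$ when $\alpha=0$, and if and only if
$T=o(N)$ when $\alpha>0$.
\end{prop}

The estimands in Example 1 satisfy the lower bound on the weights.

\subsection{Inference}

For a normal approximation, the regressions within the risk sets should
resemble those in the population. Let $\bar h_k$ be the largest leverage
of the features $x_k$ in the whole population, let $\rho_k=r_k/N$, and
define
\[
\Delta=\sum_kw_k\Var_f[e_k]\,
\min\Big\{1,\frac{\bar h_k}{\rho_k}\log\frac{2d_k}{\rho_k}\Big\},\qquad
\dot F(l,i)=\frac{\theta_i-\theta}N+\sum_k\xi_k(l)e_k(i).
\]
We consider a sequence of populations and designs with $N\to\infty$.

\begin{asm}\label{a4}
$V^*>0$, $\Gamma+\Lambda+\Delta=o(V^*)$, and for every $\epsilon>0$,
\[
\sum_ln_l\,\E_f\Big[\dot F(l,i)^2\,
1[|\dot F(l,i)|>\epsilon\sqrt{V^*}]\Big]=o(V^*).
\]
\end{asm}

\begin{lem}\label{lem:primitive}
Under Assumptions \ref{a1}--\ref{a3} with fixed $B$, Assumption \ref{a4}
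holds if $\liminf NV^*>0$, $N(\Gamma+\Lambda)\to0$, and
$\max_k\bar h_k\log(2d)\to0$.
\end{lem}

With the full history and leverages of order $T/N$, the last condition is
$T\log T=o(N)$. To estimate the variance, form the adjusted outcomes
\[
\hat F_i=U_{L_i}(i)-\sum_{k\le L_i}\xi_{ki}
\sum_{j\in R_k}\Omega_{k,ij}\varphi_k(L_j,j).
\]
Let $\hat s_l^2$ be their sample variance in cohort $l$ if $n_l\ge2$, and
the square of the single $\hat F_i$ if $n_l=1$. Set
$\hat V=\sum_ln_l\hat s_l^2$ and $\mu_k=\E_f[Q_k-q_k]$.

\begin{prop}\label{prop:clt}
Under Assumptions \ref{a1} and \ref{a2},
$\E[(\tilde\theta-\hat\theta^*)^2]\le C(\Gamma+\Lambda+\Delta)$. If
Assumption \ref{a4} also holds, then
$(\tilde\theta-\theta)/\sqrt{V^*}\to_d\mathcal N(0,1)$ and
$\hat V/\bar V\to_p1$, where
\[
\bar V=V^*+\frac{\Var_f[\theta_i]}N
+\sum_{l:n_l=1}\Big(\frac\theta N+\sum_k\xi_k(l)\mu_k\Big)^2 .
\]
\end{prop}

Since $\bar V\ge V^*$, the interval $\tilde\theta\pm1.96\,\hat V^{1/2}$
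has asymptotic coverage of at least 95\%. Without singleton cohorts, it is
conservative by the same amount as the Neyman-style interval in RS.

\subsection{Implications and Practical Considerations}

\begin{Remark}[Short panels]
Suppose that Assumption 3 of RS holds and that the outcome means are
$o(\sqrt N)$. Use the full history and the basic proxy. Then $\Gamma=0$
and $\Lambda=O(\max_{i,g}\|Y_i(g)\|^2/N^2)=o(1/N)$. Also $\bar h_k\to0$,
so $\Delta=o(1/N)$. Proposition \ref{prop:clt} gives
$\sqrt N(\tilde\theta-\hat\theta^*)\to_p0$. Hence $\tilde\theta$ has the
limit distribution in their Proposition 2.2 for the best choice of
$\hat X$.
\end{Remark}

\begin{Remark}[Choice of $\hat X$]
The full $\hat X$ in Example 1 has $T(T-1)/2$ non-redundant components.
The sample covariance matrix that the plug-in estimator inverts has rank
at most $N-K$, so that estimator is undefined once $T>\sqrt{2N}$. The
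pooled estimator has no such limit. For an arbitrary $M$-dimensional
$\hat X$, Lemma \ref{lem:oracle} and Proposition \ref{prop:upper}(ii) show
that its oracle variance is attainable on $\mathcal P_\alpha$, $\alpha>0$,
whenever $M=o(N)$, for any $T$. On $\mathcal P_0$ our results give this
when $K\min(M,T)=o(N)$. We do not know whether $M=o(N)$ suffices there for
every $\hat X$.
\end{Remark}

\begin{Remark}[Limitations]
The constants are not optimized, and we report no simulations. Unlike the
plug-in estimator, $\tilde\theta$ is not invariant to shifts in the level
of the outcome, which enter $\Lambda$, so outcomes should be centered at a
value chosen in advance. A permutation test based on $\tilde\theta$ is
exact under the sharp null, but we have not extended the weak-null result
of RS.
\end{Remark}

\section{Conclusion}

Efficient adjustment for all pre-treatment outcomes remains possible well
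beyond short panels, and it can be done without bias. In a balanced
rollout the limit is $T=o(\sqrt N)$ for unrestricted effects. It rises to
$T=o(N)$ when unit-level effects change gradually with the adoption date.
Choosing the amount of pooling from the data, while keeping both exact
unbiasedness and the minimax rate, is a natural next question.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abadie, A., M. Ghadiri, A. Jadbabaie and M. JafariNodeh (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
\item Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Review of Economic Studies} 91.
\item Chang, H., J. Middleton and P. M. Aronow (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92.
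\item Chaudhuri, S. (2026). Targeted feasible generalized least squares. arXiv:2611.35281.
\item Chen, X. and F. Li (2025). Model-assisted inference for dynamic causal effects in staggered rollout cluster randomized experiments. arXiv:2502.10939.
\item Chen, X., P. H. C. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.
\item Chiang, H., Y. Matsushita and T. Otsu (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.
\item Diaconis, P. and M. Shahshahani (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 57.
\item Forster, J. and M. Warmuth (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} 64.
\item Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22.
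\item Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. \emph{Annals of Applied Statistics} 7.
\item Lu, X., F. Yang and Y. Wang (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\item Motoo, M. (1957). On the Hoeffding's combinatorial central limit theorem. \emph{Annals of the Institute of Statistical Mathematics} 8.
\item Robins, J., A. Rotnitzky and L. P. Zhao (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \emph{Journal of the American Statistical Association} 90.
\item Roth, J. and P. H. C. Sant'Anna (2023). Efficient estimation for staggered rollout designs. \emph{Journal of Political Economy Microeconomics} 1. arXiv:2102.01291.
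\item Tropp, J. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis} 3.
\item Zhao, S., X. Wang, L. Liu and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
\end{list}}

\appendix
\section{Proofs}

Let $\F_k$ be generated by the memberships of cohorts $1,\dots,k-1$. Given
$\F_k$, the assignment within $R_k$ is uniform. Vectors and norms at stage
$k$ are restricted to $R_k$, and $J$ is the centering projection on $R_k$.
Put $c_k=w_k/(r_k-1)$, so that $\nu_k\le c_k\le2\nu_k$, and note that
$\nu_k\ge1/(2r_k)$. For $\F_k$-measurable vectors $u,v$, simple random
sampling gives
\begin{equation}\label{eq:srs}
\E[\xi_k'u\mid\F_k]=0,\qquad
\E[(\xi_k'u)(\xi_k'v)\mid\F_k]=c_k\,u'Jv .
\end{equation}
Such terms are martingale differences, so terms from different stages are
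uncorrelated. We drop the subscript $k$ when working within one stage.

\paragraph{Proof of Lemma \ref{lem:oracle}}
\begin{proof}
For a function $u$ of the cohort index, let
$\bar u_s=r_s^{-1}\sum_{l\ge s}n_lu(l)$. Since
$\bar u_s=p_su(s)+(1-p_s)\bar u_{s+1}$, telescoping gives
\begin{equation}\label{eq:helmert}
u(l)=\bar u_k+\sum_{s\ge k}\xi_s(l)\big(u(s)-\bar u_{s+1}\big),
\qquad l\ge k .
\end{equation}
Directly from the definition of $\xi_s$,
\begin{equation}\label{eq:orth}
\sum_ln_l\xi_s(l)=0,\qquad \sum_ln_l\xi_s(l)\xi_{s'}(l)=w_s1[s=s'] .
\end{equation}
Apply \eqref{eq:helmert} with $k=1$ to $u(l)=U_l(i)$, for which
$\bar u_1=\theta_i/N$, and sum over $i$. This gives
$\hat\theta_0-\theta=\sum_k\xi_k'Q_k$.

Because $R_k$ is a simple random sample, $\E[f'Jf]=(r_k-1)\Var_f[f]$ for
any fixed $f$. By \eqref{eq:srs}, the adjusted estimator therefore has
variance $\sum_kw_k\Var_f[Q_k-x_k'\beta_k]$. Least squares minimizes each
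term.

For $t<g_k$, $\xi_k'Y^0_t$ is $w_k$ times the period-$t$ difference in
means between cohort $k$ and the later cohorts. It is thus a combination
of pre-treatment comparisons. Conversely, any such combination equals
$\sum_iu_i(L_i)$, where $u_i(l)=\sum_{t<g_l}b_{tl}Y^0_{it}/n_l$ and
$\sum_{l:g_l>t}b_{tl}=0$ for each $t$. Apply \eqref{eq:helmert} to $u_i$.
The constraint implies that $\bar u_1=0$ and that periods $t\ge g_s$
cancel from $u(s)-\bar u_{s+1}$. Each component of $\hat X$ thus requires
one feature per stage, and that feature is linear in the history.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:oracle}}
We begin with the moments that are needed within one stage.

\begin{lem}\label{lem:moments}
Fix a stage and condition on $\F_k$. For $i\ne j$ in $R_k$, let
$\chi_{ij}=\xi_j(\xi_i+\xi_j/(r-1))$. If $r=2$, all $z_j$ and $\chi_{ij}$
vanish. If $r\ge3$, then:
\begin{enumerate}
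\item[(a)] $\E[z_j\mid L_j]=0$ and $\E[z_j^2\mid L_j]\le5\nu h_j$.
\item[(b)] For any vector $e$, with $\dot e=Je$,
$\E[(\xi'e)\chi_{ij}]=\kappa\,\{(r-1)\dot e_i+\dot e_j\}/(r-2)$, where
$|\kappa|\le4\nu/r$.
\item[(c)] $\E[\chi_{ij}]=0$, and
$\E[(\sum_{i\ne j}b_{ij}\chi_{ij})^2]\le C\nu^2\sum_{i\ne j}b_{ij}^2$ for
all numbers $b_{ij}$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $\Omega$ has zero diagonal and satisfies
\begin{equation}\label{eq:Omega}
\|\Omega\|_{op}\le1,\qquad \sum_i\Omega_{ij}^2\le h_j,\qquad
(\Omega'\one)_j^2\le rh_j .
\end{equation}
If $r=2$, then $\xi_i=-\xi_j$, which gives the first claim. Let $r\ge3$.

(a) Given $L_j$, the other members of cohort $k$ are a simple random
sample of size $n'=n-1[L_j=k]$ from the other $r-1$ units. Hence
$\E[\xi_i\mid L_j]=-\xi_j/(r-1)$ for $i\ne j$, and $z_j$ and $\chi_{ij}$
have conditional mean zero. The conditional variance of $z_j$ is at most
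$\frac{n'(r-1-n')}{(r-1)(r-2)}\sum_i\Omega_{ij}^2\le5\nu h_j$.

(b) We have $\E[\xi_j\chi_{ij}]=0$. Since
$\E[\xi_i^2\xi_j]=-\nu(1-2p)/(r-1)$,
\[
\kappa:=\E[\xi_i\chi_{ij}]=-\nu(1-2p)\,r/(r-1)^2 .
\]
The entries of $\xi$ sum to zero, so $\E[\xi_m\chi_{ij}]=-\kappa/(r-2)$
for $m\notin\{i,j\}$. Now use $\xi'e=\xi'\dot e$ and $\one'\dot e=0$.

(c) Label the units $1,\dots,r$ and put $x_{ij}=\E[\chi_{12}\chi_{ij}]$.
Then
\[
|x_{21}|\le x_{12}=\E\big[\xi_2^2\,\Var[\xi_1\mid\xi_2]\big]\le4\nu^2 .
\]
From $\sum_i\xi_i=0$ and $\xi_i^2=\nu+(1-2p)\xi_i$ we obtain
\[
\sum_{i:i\ne j}\chi_{ij}=0,\qquad
\sum_{j:j\ne i}\chi_{ij}=-\frac{r(1-2p)}{r-1}\,\xi_i .
\]
Multiply by $\chi_{12}$ and take expectations. By exchangeability,
\begin{gather*}
(r-2)x_{32}=-x_{12},\qquad (r-2)x_{31}=(r-2)x_{23}=-x_{21},\\
(r-2)x_{13}=-x_{12}-\frac{r(1-2p)}{r-1}\kappa,\qquad
(r-3)x_{43}=-x_{13}-x_{23}\quad(r\ge4).
\end{gather*}
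As $|\kappa|\le8\nu^2$, it follows that $\sum_{i\ne j}|x_{ij}|\le C\nu^2$.
Every absolute row sum of the covariance matrix of the $\chi_{ij}$ is
therefore at most $C\nu^2$, and so is its largest eigenvalue.
\end{proof}

\begin{proof}[Proof of the proposition]
Unbiasedness follows from Lemma \ref{lem:oracle} and Lemma
\ref{lem:moments}(a).

\emph{Step 1: decomposition.} By \eqref{eq:helmert} and \eqref{eq:orth},
there are non-random $\gamma_{ks}(j)$ such that, for $j\in R_k$,
\begin{equation}\label{eq:gamma}
\varphi_k(L_j,j)=q_k(j)+\sum_{s\ge k}\xi_{sj}\gamma_{ks}(j),\qquad
\sum_{s\ge k}\frac{w_s}{r_k}\gamma_{ks}(j)^2\le\sigma_k(j)^2 .
\end{equation}
Define vectors on the risk sets by
\begin{gather*}
u_k=Q_k-\mu_k\one-\Omega_kq_k,\qquad v_k=e_k-u_k,\\
t_k(j)=\frac{(\Omega_k'\one)_j\,q_k(j)}{r_k-1},\qquad
b_s(j)=\sum_{k<s}z_{kj}\gamma_{ks}(j).
\end{gather*}
The first three are $\F_k$-measurable and $b_s$ is $\F_s$-measurable. Let
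$\zeta_k=\sum_{i\ne j}\Omega_{k,ij}\gamma_{kk}(j)\chi_{k,ij}$, which is a
martingale difference. Substituting \eqref{eq:gamma} into \eqref{eq:est}
and using $\xi_k'\one=0$ gives $\tilde\theta-\theta=\sO-\sA-\sZ$, where
\[
\sO=\sum_k\xi_k'e_k=\hat\theta^*-\theta,\qquad \sA=\sum_k\xi_k'v_k,\qquad
\sZ=\underbrace{\sum_k\xi_k't_k}_{\sZ_0}
+\underbrace{\sum_s\xi_s'b_s}_{\sZ_1}
+\underbrace{\sum_k\zeta_k}_{\sZ_2}.
\]
We have $Q_k^2+q_k^2\le\sigma_k^2$. The leverages lie in $[0,1]$ and sum
to at most $\min(d_k,r_k)$, so
\begin{equation}\label{eq:Lam}
\sum_jh_{kj}\sigma_k(j)^2\le\Lambda_k,\qquad
\mathrm{tr}(H_k)\,\mu_k^2\le2\Lambda_k,\qquad
\frac{\E\|e_k\|^2}{r_k}=\E_f[e_k^2]\le\max_j\sigma_k(j)^2\le\Lambda_k .
\end{equation}
Finally, let $D_k=\|P_ke_k\|^2+e_k'H_ke_k$ and $\cD=\sum_kc_k\E[D_k]$. The
quantity $\cD$ need not be small, but it will enter the variance with a
negative sign.

\emph{Step 2: the leading term.} Fix a stage. Let $\delta=Q-q-\mu\one$,
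$\tilde e=(I-P)e+P\delta$ and $\tilde q=Q-\mu\one+(I-H)q$. The matrix $P$
fixes $\one$ and $Q-e$, so $\tilde e=Q-\mu\one-Pq$. Hence
\[
u=(I-H)\tilde e+H\tilde q,\qquad v=(I-H)P(e-\delta)+He-H\tilde q .
\]
By \eqref{eq:Lam}, $\tilde q'H\tilde q\le9\Lambda_k$. Each entry of $u$ is
a convex combination of the entries of $\tilde e$ and $\tilde q$, so
\[
\|u\|^2\le\|\tilde e\|^2-\tilde e'H\tilde e+9\Lambda_k
\le\|e\|^2-\big(\|Pe\|^2+\tilde e'H\tilde e\big)+\|\delta\|^2+9\Lambda_k .
\]
Since $e=\tilde e+Pe-P\delta$, we also have
$D_k\le4(\|Pe\|^2+\tilde e'H\tilde e)+3\|\delta\|^2$. Thus
\begin{equation}\label{eq:uv}
\|u\|^2\le\|e\|^2-\tfrac14D_k+2\|\delta\|^2+9\Lambda_k,\qquad
\|v\|^2\le4(D_k+\|\delta\|^2+9\Lambda_k).
\end{equation}
Moreover
$c_k\E\|e\|^2=(w_k+c_k)\E_f[e^2]\le w_k\Var_f[e]+c_k\Lambda_k$ and
$c_k\E\|\delta\|^2\le2w_k\Var_f[\delta]$. Summing over stages and using
\eqref{eq:srs},
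\begin{equation}\label{eq:lead}
\E[(\sO-\sA)^2]\le V^*-\tfrac14\cD+C(\Gamma+\Lambda),\qquad
\E[\sA^2]\le C(\cD+\Gamma+\Lambda).
\end{equation}

\emph{Step 3: $\E[\sZ^2]\le C\Lambda$.} By \eqref{eq:Omega} and
\eqref{eq:Lam}, $\|t_k\|^2\le4\Lambda_k/r_k$, which handles $\sZ_0$. By
\eqref{eq:gamma}, $\nu_k\gamma_{kk}(j)^2\le\sigma_k(j)^2$. Lemma
\ref{lem:moments}(c) then gives $\E[\zeta_k^2]\le C\nu_k\Lambda_k$, which
handles $\sZ_2$.

For $\sZ_1$, fix $j$ and condition on $L_j$, with $L_j\ge s$. By Lemma
\ref{lem:moments}(a), the $z_{kj}$ with $k<s$ are martingale differences.
Set $h_{kj}=0$ for $j\notin R_k$. On $\{j\in R_k\}$ we have
$\mathbb P(L_j\ge s\mid\F_k)=r_s/r_k$. Therefore
\begin{equation}\label{eq:b}
\E\big[1[j\in R_s]\,b_s(j)\big]=0,\qquad
\E\big[1[j\in R_s]\,b_s(j)^2\big]
\le5\sum_{k<s}\nu_k\frac{r_s}{r_k}\gamma_{ks}(j)^2\,\E[h_{kj}].
\end{equation}
Since $c_sr_s\le2w_s$, equations \eqref{eq:gamma} and \eqref{eq:Lam} give
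$\E[\sZ_1^2]\le\sum_sc_s\E\|b_s\|^2\le10\Lambda$.

\emph{Step 4: $|\E[\sO\sZ]|\le C(\Lambda+\sqrt{\cD\Lambda})$.} First,
$|\E[\sO\sZ_0]|\le\sum_kc_k\E[\|e_k\|\|t_k\|]\le C\Lambda$.

Second, $\E[e_s'b_s]=0$ by \eqref{eq:b}, because $e_s(j)$ is not random.
The features contain a constant, so $|\one'e_s|\le\sqrt{r_sD_s}$. Hence
\[
|\E[\sO\sZ_1]|=\Big|\sum_s\frac{c_s}{r_s}\E[(\one'e_s)(\one'b_s)]\Big|
\le\sum_sc_s\E\big[\sqrt{D_s}\,\|b_s\|\big]\le\sqrt{10\,\cD\Lambda}.
\]

Third, fix a stage with $r\ge3$ and write $\gamma=\gamma_{kk}$. Lemma
\ref{lem:moments}(b) gives
\[
\E[(\xi'e)\zeta\mid\F_k]=\frac{\kappa}{r-2}
\Big((r-1)\,\dot e'\Omega\gamma+\sum_j(\Omega'\one)_j\gamma_j\dot e_j\Big).
\]
We have $\Omega'e=Pe-He-(P-H)He$ and $\|\dot e-e\|\le\|Pe\|$, so
$\|\Omega'\dot e\|\le4\sqrt{D_k}$. Also $|(\Omega'\one)_j|\le\sqrt r$ and
$\|\gamma\|^2\le r\Lambda_k/\nu\le2r^2\Lambda_k$. The display is thus
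bounded in absolute value by
$C\nu\sqrt{\Lambda_k}(\sqrt{D_k}+\|e\|/\sqrt r)$. Taking expectations and
summing over stages gives
$|\E[\sO\sZ_2]|\le C(\sqrt{\cD\Lambda}+\Lambda)$.

\emph{Step 5: conclusion.} Expand $\E[(\sO-\sA-\sZ)^2]$ and bound
$\E[\sA\sZ]$ by the Cauchy--Schwarz inequality. Steps 2--4 give
\[
\Var[\tilde\theta]\le V^*-\tfrac14\cD+C(\Gamma+\Lambda)+C\sqrt{\cD\Lambda}
\le V^*-\tfrac18\cD+C(\Gamma+\Lambda).
\]
They also give
\begin{equation}\label{eq:dist}
\E[(\tilde\theta-\hat\theta^*)^2]=\E[(\sA+\sZ)^2]\le C(\cD+\Gamma+\Lambda).
\end{equation}
Adding a small multiple of \eqref{eq:dist} to the previous display
completes the proof.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:upper}}
\begin{proof}
For an expression $q$ with components $q_l$, define the seminorm
$\|q\|_*^2=\max_i\sum_lq_l(i)^2/n_l$. Assumption \ref{a3} gives
$|y_l|\le B$ and, for any set $I$ of cohorts,
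\[
\|Y^0_t\|_*^2\le\frac1{m_t},\qquad
\Big\|\sum_{l\in I}\frac{n_l}{n(I)}y_l\Big\|_*^2\le\frac{B^2}{n(I)} .
\]
Let $\bar a_t=\sum_k|a_{tk}|$ and $\lambda=\log(eN/d)$. Integrating
Assumption \ref{a3}(ii) by parts gives
\begin{equation}\label{eq:parts}
\sum_{t:m_t\le x}\frac{\bar a_t}{\sqrt{m_t}}\le\frac{2B\sqrt x}N,\qquad
\sum_{t:m_t>d}\frac{\bar a_t}{m_t}\le\frac{B\lambda}N ,
\end{equation}
where the sums are over $t<g_K$. Since $t\ge g_k$ implies
$m_t\le r_{k+1}$, we obtain $|W_k|\le2B$,
$\|W_k\|_*\le3B/\sqrt{r_{k+1}}$ and $|Q_k|\le3B/N$. Using
$w_k=p_kr_{k+1}\le n_k$,
\begin{equation}\label{eq:cost}
N^2\nu_k\Lambda_k\le9B^2p_k\min(d_k,r_k)+d_kw_k\|Nq_k\|_*^2,\qquad
w_k\|W_k\|_*^2\le9B^2p_k .
\end{equation}

(i) Here $\Gamma=0$ and $w_k\|y_k\|_*^2\le B^2$, so the claim follows from
\eqref{eq:QW} and \eqref{eq:cost}.

(ii) Write $\sum'_k$ for a sum over the stages with $r'_k>d$. We have
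$\sum_{k:r_k>d}p_k\le\lambda$, because the last term is at most one and
every other term is at most $\log(r_k/r_{k+1})$ with $r_{k+1}>d$. In the
same way, $\sum'_kn_k/r'_k\le\lambda$. Since
$n(I_k)\ge\min(\eta N,r'_k)$,
\begin{equation}\label{eq:avg}
{\sum_k}'\frac{n_k}{n(I_k)}\le\frac1\eta+\lambda,\qquad
{\sum_k}'\frac{n_k1[l\in I_k]}{n(I_k)}\le2+\lambda\le3\lambda
\quad\text{for each }l .
\end{equation}
For the second bound, the term $k=l$ is at most one, and the other cohorts
in the sum have total size less than $\eta N$.

By the Cauchy--Schwarz inequality,
$\|y^0_l\|_*^2\le B(N/n_l)\sum_{t:m_t>d}|a_{tl}|/m_t$. Hence
$\sum_ln_l\|y^0_l\|_*^2\le B^2\lambda$ by \eqref{eq:parts}. Apply the
triangle inequality and Jensen's inequality to \eqref{eq:pooled}, and then
use \eqref{eq:cost} and \eqref{eq:avg}. This gives
$\sum_kw_k\|Nq_k\|_*^2\le C_B(1/\eta+\lambda^2)$. Also
$\sum_kp_k\min(d,r_k)\le d+d\lambda$. Therefore
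\[
N^2\Lambda\le C_B\,d\,(1/\eta+\lambda^2).
\]

Next, $y_l-y^0_l=\tau_l+\varepsilon_l$, where
$\varepsilon_l=(N/n_l)\sum_{t:m_t\le d}a_{tl}Y^0_t$. Assumption \ref{a3}
gives $\sum_ln_l\max_i\varepsilon_l(i)^2\le B^2d$. If $r'_k>d$, then
\[
N(Q_k-q_k)=\sum_{l\in I_k}\frac{n_l}{n(I_k)}
(\tau_k-\tau_l+\varepsilon_k-\varepsilon_l).
\]
By \eqref{eq:holder}, Jensen's inequality and \eqref{eq:avg}, these stages
contribute at most $C_B(N\eta^{2\alpha}+d\lambda)$ to $N^2\Gamma$. At the
other stages, $N(Q_k-q_k)=y_k-1[r_k\le d]W_k$. This is bounded by $3B$,
and it vanishes outside a set of cohorts of total size at most $2d$,
because $y_k=0$ for $k>K_0$. Hence
$N^2\Gamma\le C_B(N\eta^{2\alpha}+d\lambda)$, which proves the first
claim. For the stated bandwidth, $d/(\eta N)=\eta^{2\alpha}$ and
$\lambda^2\le C(N/d)^{1/3}\le C/\eta$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:minimax}}
\begin{proof}
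\emph{Upper bound.} Here $d=T$ and $\sum_kd_k\le T^2$. Apply Propositions
\ref{prop:oracle} and \ref{prop:upper} with whichever proxy gives the
smaller bound. For $\alpha=0$, the second term of the minimum is achieved
by $q_k=0$, since
$\Var[\hat\theta_0]=\sum_kw_k\Var_f[Q_k]\le C_B/N$.

\emph{Lower bound.} We use the standard device of a prior with independent
signs, placed on rare types of units. Let
\[
\eta=\max\Big\{\frac1T,\Big(\frac TN\Big)^{1/(2\alpha+1)}\Big\},\quad
b=\Big\lceil\frac{\eta T}{16}\Big\rceil,\quad
\bar\jmath=\Big\lfloor\frac T{4b}\Big\rfloor,\quad
s=\Big\lfloor\frac T{2b}\Big\rfloor,\quad
\bar t=\Big\lfloor\frac T8\Big\rfloor .
\]
Since $16\le T\le N$, we have $b\le\min(T/8,2\eta T)$. It follows that
\begin{equation}\label{eq:sizes}
\bar\jmath\ge\frac1{16\eta},\quad \bar t\ge\frac T{16},\quad
s\ge\max\Big\{4,\frac T{4b}\Big\},\quad
\frac{\bar ts}N\le\frac T{\eta N}\le\eta^{2\alpha}
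\le\min\Big\{1,256\Big(\frac bT\Big)^{2\alpha}\Big\}.
\end{equation}

Give $s$ units each of the types $1,\dots,\bar t$. All outcomes of the
remaining units are zero. For a small $\epsilon>0$, set
$Y^0_{it}=\epsilon\,1[i\text{ has type }t]$. Choose $\bar\jmath$ disjoint
blocks of $b$ consecutive cohorts with indices in $(T/3,2T/3]$. Adoption
outside these blocks has no effect.

Let $\omega_{jm}$ be independent uniform signs, one for each block $j$ and
type $m$, and let $\Psi(u)=\min(u,b+1-u)/b$. If $k$ is the $u$th cohort of
block $j$ and unit $i$ has type $m$, set
\[
Y_{it}(g_k)=\frac{\mathrm{sign}(a_{tk})\,\Psi(u)\,\omega_{jm}}
{50\,BT\sum_{t'}|a_{t'k}|}\quad(t\ge g_k),
\qquad\text{so that}\qquad
\tau_k(i)=\frac{\Psi(u)\,\omega_{jm}}{50B}.
\]
All outcomes lie in $[-1,1]$. On typed units,
$|\tau_k-\tau_l|\le\frac2{50B}\min\{1,|k-l|/b\}$. By \eqref{eq:sizes},
\[
\Var_f[\tau_k-\tau_l]\le2\,\frac{\bar ts}N\,\frac4{2500B^2}
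\Big(\frac{|k-l|}b\Big)^{2\alpha}\le\Big(\frac{|k-l|}T\Big)^{2\alpha}.
\]
Thus every choice of signs gives a population in $\mathcal P_\alpha$.

Let $\varsigma=\sum_{u=1}^b\Psi(u)/(50BT)\ge b/(200BT)$. A unit of type
$m$ has $\theta_i=\varsigma\sum_j\omega_{jm}$, so
$\theta=(s\varsigma/N)\sum_{j,m}\omega_{jm}$. With probability at least
$1-sb/T\ge1/2$, no unit of type $m$ is assigned to block $j$. Given the
data, the signs of all such pairs $(j,m)$ remain independent and uniform.
The mean squared error of any estimator, averaged over the signs, is
therefore at least
\[
\tfrac12\,\bar\jmath\,\bar t\,s^2\varsigma^2/N^2 .
\]

It remains to bound $V^*$. Every $Q_k(i)$ depends only on the type of $i$.
For $k\ge\bar t$ the history spans all type indicators, so $e_k=0$. For
$k<\bar t$, equation \eqref{eq:QW} gives
$Q_k(i)=-\theta_i/r_{k+1}+O(\epsilon)$, with $r_{k+1}\ge3N/4$ and
$\sum_{k<\bar t}w_k\le N/4$. The average of $\E_f[\theta_i^2]$ over the
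signs is $\bar\jmath\,\bar t\,s\varsigma^2/N$. Hence the average of $V^*$
is at most $\bar\jmath\,\bar t\,s\varsigma^2/N^2+O(\epsilon)$.

Subtract, let $\epsilon\downarrow0$, and use $s\ge4$ and
$s\varsigma\ge1/(800B)$. The left side of \eqref{eq:main} is at least
\[
\frac{\bar\jmath\,\bar t\,(s\varsigma)^2}{4N}\ge\frac c{B^2}\,\frac T{\eta N}
=\frac c{B^2}\min\Big\{\frac{T^2}N,
\Big(\frac TN\Big)^{2\alpha/(2\alpha+1)}\Big\}.\qedhere
\]
\end{proof}

\paragraph{Proof of Lemma \ref{lem:primitive}}
\begin{proof}
Let $\bar h=\max_k\bar h_k$, which is at least $1/N$. From $|Q_k|\le3B/N$
we get $\E_f[e_k^2]\le C_B/N^2$ and $|e_k(i)|\le C_B\sqrt{\bar h/N}$. Fix
$\rho\in(0,1)$. Stages with $\rho_k\ge\rho$ contribute $o(V^*)$ to
$\Delta$, and the others contribute at most $C_B\rho/N$.

Next, $|\theta_i|\le2B$ and $\sum_k|\xi_k(l)|\le\log(e/\rho_l)$. So
$|\dot F(l,i)|=o(N^{-1/2})$ uniformly over $i$ and over cohorts with
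$\rho_l\ge\rho$. The other cohorts contribute at most
$(C_B/N)\int_0^\rho\log^2(e/u)\,du$ to the sum in Assumption \ref{a4}.
Let $N\to\infty$ and then $\rho\downarrow0$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:clt}}
We use four published facts. In the last three, $\pi$ is a uniform
permutation of $m\ge2$ objects.
\begin{enumerate}
\item[(F1)] Suppose $o_1,\dots,o_N\in\mathbb R^d$ satisfy
$\sum_io_io_i'=I$ and $\|o_i\|^2\le h$. For a simple random sample $R$ of
size $\rho N$,
$\mathbb P(\lambda_{\min}(\sum_{i\in R}o_io_i')\le\rho/2)\le
d\exp(-\rho/(8h))$ (Tropp, 2011, Theorem 2.2).
\item[(F2)] $\Var[\sum_af(a,\pi(a))]\le(m-1)^{-1}\sum_{a,i}f(a,i)^2$, with
equality if all rows and columns of $f$ sum to zero (Hoeffding, 1951).
\item[(F3)] Suppose they sum to zero, and call the variance $V$. If
$m^{-1}\sum_{a,i}f(a,i)^21[|f(a,i)|>\epsilon\sqrt V]=o(V)$ for all
$\epsilon>0$, then $\sum_af(a,\pi(a))/\sqrt V\to_d\mathcal N(0,1)$
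(Motoo, 1957).
\item[(F4)] For any function $\Phi$,
$\Var[\Phi(\pi)]\le(2m)^{-1}\sum_{a<b}
\E[(\Phi(\pi\circ(a\,b))-\Phi(\pi))^2]$. This is the spectral gap for
random transpositions (Diaconis and Shahshahani, 1981).
\end{enumerate}

\begin{proof}
\emph{Step 1: distance to the oracle.} By \eqref{eq:dist}, it suffices to
show that $\cD\le C\Delta$. Fix a stage and let $E=N\E_f[e^2]$. Let the
$o_i$ be the rows of an orthonormal basis for the population span of the
features, so that $\sum_io_ie(i)=0$. Outside the event in (F1),
\[
D_k\le\frac2\rho\Big\|\sum_{i\in R_k}o_ie(i)\Big\|^2
+\frac{2\bar h}\rho\|e\|^2 .
\]
Simple random sampling gives
$\E\|\sum_{i\in R_k}o_ie(i)\|^2\le\rho\bar hE$ and $\E\|e\|^2=\rho E$. We
always have $D_k\le2\|e\|^2\le2E$. Hence
\[
\E[D_k]\le\rho E\min\Big\{2,\ \frac{4\bar h}\rho
+\frac{2d_k}\rho\exp\Big(-\frac{\rho}{8\bar h}\Big)\Big\}.
\]
Put $y=(\bar h/\rho)\log(2d_k/\rho)$. For $y\le1/8$, the last term in
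braces equals $(2d_k/\rho)^{1-1/(8y)}\le2^{1-1/(8y)}\le Cy$. The minimum
is thus at most $C\min(1,y)$. Since $c_k\rho E\le2w_k\Var_f[e]$, we
conclude that $\cD\le C\Delta$.

\emph{Step 2: normality.} Create $N$ slots, with $n_l$ of them labeled
$l$, and let $l_a$ be the label of slot $a$. The assignment can be
generated by placing unit $\pi(a)$ in slot $a$. Then
$\hat\theta^*-\theta=\sum_af(a,\pi(a))$, where
$f(a,i)=\sum_k\xi_k(l_a)e_k(i)$. By \eqref{eq:orth}, this array has zero
row and column sums, and it is the array $\dot F(l_a,i)$ minus its column
means.

A Lindeberg condition can equivalently be stated with the convex functions
$x\mapsto(|x|-\epsilon\sqrt{V^*})_+^2$. By Jensen's inequality it
therefore passes from $\dot F$ to the column means, and then to $f$. Now
(F3) and Step 1 give the normal limit.

\emph{Step 3: the adjusted outcomes.} Let
$F(l,i)=U_l(i)-\sum_k\xi_k(l)\{Q_k(i)-\mu_k-e_k(i)\}$. By
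\eqref{eq:helmert}, $F(l,i)=\dot F(l,i)+\bar F_l$, where
$\bar F_l=\theta/N+\sum_k\xi_k(l)\mu_k$. We claim that
\begin{equation}\label{eq:Fhat}
\E\sum_i\big(\hat F_i-F(L_i,i)\big)^2\le C(\cD+\Gamma+\Lambda)=o(V^*).
\end{equation}
Put $\psi_k(l,j)=\varphi_k(l,j)-q_k(j)$ and
$X_{ki}=\sum_j\Omega_{k,ij}\psi_k(L_j,j)$. Then
\[
F(L_i,i)-\hat F_i=\sum_k\xi_{ki}v_k(i)+\sum_k\xi_{ki}X_{ki}.
\]
The first sum is a martingale. Its second moments add up over $i$ to
$\sum_k\nu_k\E\|v_k\|^2$, which is at most $C(\cD+\Gamma+\Lambda)$ by
\eqref{eq:uv}.

For the second sum, let $G_{ki}=\sum_j\Omega_{k,ij}^2\sigma_k(j)^2$, so
that $\sum_{i\in R_k}G_{ki}\le\Lambda_k$. Recall that
$\sum_{l\ge k}n_l\psi_k(l,j)=0$ and
$\sum_{l\ge k}n_l\psi_k(l,j)^2\le r_k\sigma_k(j)^2$. Given $\F_k$ and
$L_i=l\ge k$, the mean of $X_{ki}$ is
$-\sum_j\Omega_{k,ij}\psi_k(l,j)/(r_k-1)$, whose square is at most
$2G_{ki}$. By (F2) applied to the other $r_k-1$ units, the variance is at
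most $3G_{ki}$; it is zero if $r_k=2$. Thus
$\E[X_{ki}^2\mid\F_k,L_i]\le5G_{ki}$.

Now $p_kr_{k+1}^{-1/2}\le2(r_{k+1}^{-1/2}-r_k^{-1/2})$, so
$\sum_{k<l}p_kr_{k+1}^{-1/2}\le2r_l^{-1/2}$. By the Cauchy--Schwarz
inequality,
\[
\Big(\sum_k\xi_{ki}X_{ki}\Big)^2\le\sum_k
\Big(2(1-p_k)^21[L_i=k]+4p_k\sqrt{r_{k+1}/r_{L_i}}\;1[L_i>k]\Big)X_{ki}^2 .
\]
Since $\sum_{l>k}n_lr_l^{-1/2}\le2r_{k+1}^{1/2}$, the coefficient on
$X_{ki}^2$ has mean at most $10\nu_k$ given $\F_k$. The expected sum over
$i$ is therefore at most $50\Lambda$, which proves \eqref{eq:Fhat}.

\emph{Step 4: the variance estimator.} Index vectors by slots. Then
$\hat V=\mathcal V(\hat F)$, where $\mathcal V(x)=x'\Xi x$ and $\Xi$ is
block diagonal, with unit diagonal and off-diagonal entries $-1/(n_l-1)$
within cohort $l$. The matrix $\Xi$ is positive semi-definite and its
absolute row sums are at most 2. So $\mathcal V^{1/2}$ is a seminorm
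bounded by $\sqrt2\|\cdot\|$. By \eqref{eq:Fhat}, we may replace $\hat F$
by $F$.

Let $x_a=\dot F(l_a,\pi(a))$. By \eqref{eq:orth},
\[
V_0:=\sum_ln_l\Var_f[\dot F(l,\cdot)]=V^*+\Var_f[\theta_i]/N .
\]
Also $\E\|x\|^2\le V_0$ and $\E[\mathcal V(x)]=V_0(1+O(1/N))$. Let
$\tilde x$ be $x$ clipped at $\pm\epsilon_N\sqrt{V^*}$. By Assumption
\ref{a4}, we can let $\epsilon_N\to0$ slowly enough that
$\E\|x-\tilde x\|^2=o(V^*)$. Then
$\E[\mathcal V(\tilde x)]=V_0(1+o(1))$.

Swapping the units in slots $a$ and $b$ changes $\tilde x$ to a vector
$\tilde x^{ab}$ that differs from it only in those two entries. Hence
\[
|\mathcal V(\tilde x^{ab})-\mathcal V(\tilde x)|
\le4\epsilon_N\sqrt{V^*}\,\|\tilde x^{ab}-\tilde x\|_1,\qquad
\E\|\tilde x^{ab}-\tilde x\|_1^2\le8(\E x_a^2+\E x_b^2).
\]
By (F4), $\Var[\mathcal V(\tilde x)]\le64\epsilon_N^2V^*V_0$. It follows
that $\mathcal V(x)/V_0\to_p1$.

Finally, let $V_1=\sum_{l:n_l=1}\bar F_l^2$. Then
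\[
\mathcal V(F)=\mathcal V(x)+V_1+2\sum_{a:n_{l_a}=1}\bar F_{l_a}x_a .
\]
The last sum has mean zero. By (F2), its variance is at most
$2V_1\max_a\E x_a^2$, and
$\max_a\E x_a^2\le2\epsilon_N^2V^*+2\E\|x-\tilde x\|^2=o(V^*)$. Thus
$\mathcal V(F)/(V_0+V_1)\to_p1$. Since $V_0+V_1=\bar V$, the proof is
complete.
\end{proof}

\end{document}
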